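\documentclass[pre,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Scal}{\operatorname{Scal}}

\begin{document}

\title{Gap Probabilities of Gaussian Binomial Polynomials to All Orders\\ and Persistence of Diffusion in Large Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the probability $q_0(n)$ that a Gaussian binomial (Kostlan) polynomial of even degree $n$, in a fixed number $m$ of variables, has no real zero. Equivalently, $q_0(n)/2$ is the solid angle of the cone of nonnegative forms. We prove that $n^{-m/2}\log(q_0(n)/2)$ has a complete asymptotic expansion in powers of $1/n$. For $m=1$, the same coefficients give the complete large $d$ expansion of the persistence exponent $\theta(d)$ of the diffusion equation: order by order, a binomial polynomial of degree $n$ behaves as diffusion in dimension $d=-2n$. We obtain expansions of the same kind for the probability that a Gaussian hypersurface of large even degree in a real projective manifold has no real point, and for the probability that heat flow started from white noise on a closed manifold is everywhere positive at a small time. All these results rest on a locality estimate, valid in every dimension, for Gaussian fields with nonnegative short range correlations conditioned to stay above a wall.
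\end{abstract}

\maketitle

\section{Introduction}

How unlikely is it that a smooth random field keeps one sign over a large region? The leading exponential rate can rarely be computed, and little is known about what comes after it. The standard example is the diffusion equation $\partial_t\phi=\nabla^2\phi$ in $\RR^d$, started from Gaussian white noise \cite{MSBC,DHZ}. At a fixed point and in logarithmic time $T$, the normalized field is a Gaussian stationary process with correlator $[\cosh(T/2)]^{-d/2}$. It stays positive during a time $T$ with probability $e^{-\theta(d)T+o(T)}$, which defines the persistence exponent $\theta(d)$ for every real $d>0$. At a fixed time, the solution in $\RR^m$ is, after rescaling, the Gaussian field with correlator $e^{-|x-y|^2/2}$, which we call the {\it flat field}. Its probability of being positive on $[0,T]^m$ is $e^{-\Theta_mT^m+o(T^m)}$, with $0<\Theta_m<\infty$ (see section II-B). The constant $\Theta_1$ is usually written $\theta_\infty$.

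The same constants occur in real algebra. The binomial, or Kostlan, polynomial of degree $n$ in $m$ variables is, in homogeneous form,
\beq\label{binom}
B_n(x)=\sum_{\alpha_0+\dots+\alpha_m=n}a_\alpha\sqrt{\frac{n!}{\alpha_0!\cdots\alpha_m!}}\;x_0^{\alpha_0}\cdots x_m^{\alpha_m}\;,
\eeq
with independent standard Gaussian $a_\alpha$. For even $n$, let $q_0(n)$ be the probability that $B_n$ has no zero in the real projective space $\RR P^m$. Then $q_0(n)/2$ is the fraction of the unit sphere of the Bombieri norm which is occupied by nonnegative forms. For $m=1$, Schehr and Majumdar \cite{SM} found that
\beq\label{SMlaws}
\log q_0(n)\sim-\pi\theta_\infty\sqrt n\;,\qquad\text{while}\qquad\theta(d)\sim2^{-3/2}\theta_\infty\sqrt d\;,
\eeq
as $n\to\infty$ and $d\to\infty$ respectively. They also observed that the first quantity should be an integral of a local density.

Both statements in Eq.~(\ref{SMlaws}) were proved by Dembo and Mukherjee \cite[Lemma 1.1 and Remark 1.9]{DM}. Results of the same logarithmic accuracy are known for Kac and Weyl polynomials \cite{DPSZ,DM,CP,GM}, for general stationary processes \cite{FFM}, and for fields with a spectral singularity \cite{FFMu}. In the Pfaffian case $d=2$ one knows that $\theta(2)=3/16$ \cite{PS}, and the constant term is also accessible \cite{FTZ}. In several variables, variance estimates bound the probability that a random hypersurface misses a given open set \cite{LP}. The volume of the cone of nonnegative forms has been estimated in the opposite regime of fixed degree and many variables \cite{Ble}. We know of no published asymptotic equivalent for $q_0(n)$ itself, even for $m=1$.

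Here we show that the two laws in Eq.~(\ref{SMlaws}) are the first terms of a single series, and that such a series exists in any number of variables. We write $F\simeq\sum_kF_k$ for an asymptotic expansion in powers: after truncation at any order, the error is bounded by a constant times the first omitted power. The results and the plan of the paper are as follows.

\begin{enumerate}
\item In section II we consider Gaussian fields with nonnegative correlations, generated from white noise by an exponentially localized kernel. We express the logarithm of the gap probability as the integral of a density. We state that this density is local, up to stretched exponential errors, and that it can be expanded around the flat field.

\item Section III applies this to random polynomials and to diffusion. Let $V_m=\pi^{(m+1)/2}/\Gamma(\frac{m+1}2)$ be the volume of $\RR P^m$.
\begin{theorem}\label{T1}
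For each fixed $m\ge1$ there are real numbers $c_{m,k}$, with $c_{m,0}=\Theta_m$, such that, as $n\to\infty$ through even integers,
\beq\label{main1}
\log\frac{q_0(n)}2\simeq-V_m\,n^{m/2}\sum_{k\ge0}c_{m,k}\,n^{-k}\;.
\eeq
\end{theorem}
Thus $q_0(n)=2e^{-\pi\theta_\infty\sqrt n}\,[1+O(n^{-1/2})]$ in one variable. For plane curves, $q_0(n)=Ce^{-2\pi\Theta_2n}\,[1+O(1/n)]$ with $C>0$.
\begin{theorem}\label{T2}
With the coefficients of Theorem~\ref{T1} for $m=1$, one has, as $d\to\infty$,
\beq\label{main2}
\theta(d)\simeq2^{-3/2}\sqrt d\;\sum_{k\ge0}c_{1,k}\left(-\frac2d\right)^k\;.
\eeq
\end{theorem}
Symmetry is not needed for the existence of an expansion.
\begin{theorem}\label{T3}
Let $\cal X$ be a complex projective manifold of dimension $m\geq1$ with an antiholomorphic involution, whose fixed set $M$ has $b\ge1$ components. Let $\cal L$ be a holomorphic Hermitian line bundle of positive curvature with a compatible real structure, and give $\cal X$ the K\"ahler metric of its Chern form. Let $s_n$ be a standard Gaussian real holomorphic section of ${\cal L}^n$, for the $L^2$ scalar product. Then, as $n\to\infty$ through even integers,
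\beq
\log\PP(s_n\text{ has no zero on }M)\simeq b\log2-(\pi n)^{m/2}\sum_{k\ge0}\alpha_k\,n^{-k}\;,\qquad\alpha_0=\Theta_m\Vol(M)\;.
\eeq
\end{theorem}
\begin{theorem}\label{T4}
Let $\phi$ solve the diffusion equation on a closed connected Riemannian manifold $M$ of dimension $m$, with Gaussian white noise as initial condition. Then, as $t\to0$,
\beq
\log\PP(\phi(\cdot,t)>0\text{ on }M)\simeq-(4t)^{-m/2}\sum_{k\ge0}\beta_k\,(4t)^k\;,\qquad\beta_0=\Theta_m\Vol(M)\;,\quad\beta_1=\Theta_m'\int_M\Scal\;,
\eeq
where $\Scal$ is the scalar curvature and $\Theta'_m$ depends only on $m$. If $M$ is flat, then $\beta_k=0$ for all $k\ge1$.
\end{theorem}
On a surface, the prefactor of $e^{-\Theta_2\Vol(M)/4t}$ therefore depends only on the Euler characteristic.

\item Section IV lists what remains open. The three propositions of section II are proved in Appendices A, B and C.
\end{enumerate}

\section{Gaussian fields above a wall}

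\subsection{Admissible fields}

Let $M$ be $\RR^m$ or a closed $m$-dimensional Riemannian manifold, with closed balls $B(o,R)$. Let $X(x)=(g_x,W)$, where $W$ is white noise on a measure space $\Omega$ and $g_x\in L^2(\Omega)$. The functions $g_x$ may be complex valued, in which case $(\cdot,\cdot)$ is the real part of the Hermitian product. The correlator is $r(x,y)=(g_x,g_y)$. A measurable map $\zeta:\Omega\to M$ records where each part of the noise is located. We call $X$ {\it admissible}, with constant $C_0\ge1$, if the following hold.
\begin{itemize}
\item[(H0)] For $0<s\le R$, each ball of radius $R$ is covered by $C_0(R/s)^m$ balls of radius $s$.
\item[(H1)] $r(x,y)\ge0$, $\ \frac12\le r(x,x)\le2$, and $\|g_x-g_y\|\le C_0\dist(x,y)$.
\item[(H2)] $\|g_x\,1_{\{\dist(\zeta,x)>\rho\}}\|\le C_0\,e^{-\rho/C_0}$ for all $\rho\geq0$.
\end{itemize}
Condition (H0) holds on all these spaces and is unchanged when distances are rescaled. We always take the continuous version of $X$. In Propositions 1 and 2 and their proofs, the positive constants $c,C,\gamma$ depend only on $m$ and $C_0$.

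\subsection{The gap probability as the integral of a local density}

For a compact set $A\subset M$ and a level $\ell$, put
\beq\label{defs}
P_A(\ell)=\PP(X\ge\ell\text{ on }A)\;,\qquad u_A(x;\ell)=\EE[X(x)\,|\,X\ge\ell\text{ on }A]\;,\qquad J_A(x)=\int_{-\infty}^0u_A(x;\ell)\,d\ell\;.
\eeq
Raising the wall from $-\infty$ to $0$ gives an exact formula for the gap probability.

\begin{proposition}\label{P1}
Let $X$ be admissible.

(i) If $A$ lies in a ball of radius $R\ge1$, then $\log P_A$ is $CR^m$-Lipschitz on $(-\infty,1]$, and $P_A(1)\ge e^{-CR^{m+1}}$. In particular $P_A(0)=\PP(X>0\text{ on }A)$.

(ii) If a measure $\nu$ of bounded density satisfies $\int r(x,y)\,\nu(dx)=1$ for all $y$, then
\beq\label{work}
-\log P_A(0)=\int_MJ_A(x)\,\nu(dx)\;.
\eeq
\end{proposition}

The central estimate says that distant parts of the wall have almost no influence.

\begin{proposition}\label{P2}
Let $X$ be admissible. For all compact $A$, all $o\in M$ and all $R\ge1$,
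\beq\label{local}
|J_A(o)-J_{A\cap B(o,R)}(o)|\le C\exp(-cR^\gamma)\;.
\eeq
Moreover $0\le J_A(o)\le C$, and $J_A(o)\ge c$ when $o\in A$.
\end{proposition}

There is no small parameter here, and for $m\geq2$ there is no one dimensional transfer operator. We run two Langevin dynamics with the same noise and use convexity to make them contract, as Funaki and Spohn did for interfaces \cite{FS}. That fast relaxation and a finite propagation speed imply spatial mixing is a familiar principle for spin systems \cite{SZ}. The difficulty is that a hard wall is infinitely stiff, so there is no {\it a priori} bound on the speed. We show that, during a short time, the field touches the wall only inside small isolated clusters, and we draw the boundary in the energy estimate around them.

For $M=\RR^m$, Eq.~(\ref{local}) allows us to define $J_M(o)=\lim_{R\to\infty}J_{B(o,R)}(o)$. If $X$ is also stationary, then $J_M$ is a positive constant and one can take $\nu=dx/\sigma$, where $\sigma=\int r(x,0)\,dx$. Since $J_\emptyset=0$, Eqs.~(\ref{work}) and (\ref{local}) give
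\beq\label{rate}
-\log P_{[0,T]^m}(0)=\frac{J_M}{\sigma}\,T^m+O(T^{m-1})\;.
\eeq
The flat field is admissible, with $g_x(z)=(2/\pi)^{m/4}e^{-|x-z|^2}$ and $\zeta(z)=z$. Hence $\Theta_m$ exists and is positive, and for this field $J_M=(2\pi)^{m/2}\Theta_m$.

\subsection{Expansion around the flat field}

Let $M_\eps$ be a fixed manifold $M$ with its distances divided by $\eps$. The parameter $\eps$ runs over a set which meets $[s,2s]$ for every small $s$. Let $X_\eps$ be admissible fields on $M_\eps$ with a common constant $C_0$. We make one more assumption, written in normal coordinates of $M_\eps$ around a point $o$.
\begin{itemize}
\item[(H3)] There are symmetric polynomials $p_0=1,p_1,p_2,\dots$ on $\RR^m\times\RR^m$, with $p_j(-x,-y)=(-1)^jp_j(x,y)$, such that for all $K$ and $K'$
\beq\label{H3}
r_\eps(x,y)=e^{-|x-y|^2/2}\sum_{j=0}^K\eps^jp_j(x,y)+O(\eps^K)\qquad\text{for }|x|,|y|\le|\log\eps|^{K'}\;.
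\eeq
The $p_j$ may depend on $o$. Their degrees, their coefficients and the error constants are bounded uniformly in $o$.
\end{itemize}

\begin{proposition}\label{P3}
Under these assumptions, the density $J_M$ of $X_\eps$ satisfies, uniformly in $o$,
\beq\label{expJ}
J^\eps_M(o)\simeq\sum_{j\ge0}\eps^jI_j(p)\;,\qquad I_j(p)=\lim_{R\to\infty}I_{j,R}(p)\;.
\eeq
Here $I_{j,R}$ is a universal polynomial in the coefficients of $p_1,\dots,p_j$. It is homogeneous of degree $j$ when $p_i$ is given weight $i$, and it is invariant under orthogonal changes of coordinates.
\end{proposition}

Invariance under $x\to-x$ and homogeneity show that $I_j=0$ for odd $j$. Taking the flat field for every $\eps$ shows that $I_0=(2\pi)^{m/2}\Theta_m$.

\section{Random polynomials and diffusion}

\subsection{Binomial polynomials}

We prove Theorem~\ref{T1}. Take $n$ even, $\eps=n^{-1/2}$, and $M=\RR P^m$ with the angular distance $\arccos|x\cdot y|$ between unit vectors. The correlator of $B_n$ is $(x\cdot y)^n\ge0$. Let $\Omega$ be the unit sphere of $\mathbb C^{m+1}$ with its uniform probability, and set
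\beq
g_x(z)=\binom{n+m}m^{1/2}(x\cdot z)^n\;,\qquad\text{so that}\qquad(g_x,g_y)=(x\cdot y)^n\;.
\eeq
At rescaled distance $s$ one has $\|g_x-g_y\|^2=2-2\cos^n(\eps s)\le s^2$, which gives (H1).

The angular distance extends to complex projective space as the Fubini--Study distance. Let $\zeta(z)$ be a measurably chosen real point nearest to $z$. If the angle between $\zeta(z)$ and $x$ exceeds $\eps\rho$, then by the triangle inequality the angle between $z$ and $x$ exceeds $\eps\rho/2$. In that case $|x\cdot z|^n\le e^{-\rho^2/8}$. Therefore
\beq
\|g_x1_{\{\dist(\zeta,x)>\rho\}}\|^2\le e^{-\rho^2/8}\binom{n+m}m\Big/\binom{n/2+m}m\le2^me^{-\rho^2/8}\;,
\eeq
which gives (H2).

In normal coordinates $y,z$ of $M$, the cosine of the distance is
\beq
G(y,z)=\cos|y|\cos|z|+\frac{\sin|y|\,\sin|z|}{|y|\,|z|}\;y\cdot z\;.
\eeq
This is an even analytic function, equal to $1-|y-z|^2/2$ up to terms of order four. Taylor's formula for $r_\eps(x,y)=\exp[\eps^{-2}\log G(\eps x,\eps y)]$ gives (H3). The $p_j$ do not depend on $o$, and vanish for odd $j$.

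Finally,
\beq
\sigma_n=\int_{M_\eps}r_\eps(x,y)\,dx=(\pi n)^{m/2}\,\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac{n+m+1}2)}
\eeq
has an expansion in powers of $1/n$ which starts with $(2\pi)^{m/2}$. Since $M$ is connected, $q_0(n)=2P_M(0)$. Propositions \ref{P1} and \ref{P3} now give
\beq\label{binomfinal}
-\log\frac{q_0(n)}2=V_m\,n^{m/2}\,\frac{J_M^\eps}{\sigma_n}\;,\qquad J^\eps_M\simeq\sum_{k\geq0}I_{2k}(p)\,n^{-k}\;.
\eeq
This proves Theorem~\ref{T1}, the $c_{m,k}$ being the coefficients of $J^\eps_M/\sigma_n$.

\subsection{The persistence exponent in large dimension}

We prove Theorem~\ref{T2}. Put $\kappa=d/2\ge1$, $\eps=\kappa^{-1/2}$ and $T=2\eps x$. The diffusion process becomes a stationary field on $M=\RR$ with correlator $[\cosh\eps(x-y)]^{-\kappa}$. It is represented in $L^2((0,\infty),dz/z)$ by
\beq
g_x(z)=\Gamma(\kappa)^{-1/2}\,(ze^{2\eps x})^{\kappa/2}\exp(-ze^{2\eps x}/2)\;,\qquad\zeta(z)=-\frac1{2\eps}\log\frac z\kappa\;.
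\eeq
Condition (H1) follows from $\log\cosh s\le s^2/2$. Under the probability $g_x^2\,dz/z$, the variable $Z=ze^{2\eps x}$ has the Gamma law of shape $\kappa$, and $x-\zeta(z)=(2\eps)^{-1}\log(Z/\kappa)$. With $\psi(s)=e^{-s}-1+s$, Chernoff's bound gives
\beq
\|g_x1_{\{|\zeta-x|>\rho\}}\|^2\le2e^{-\kappa\psi(2\eps\rho)}\le2e^{-\psi(2\rho)}\le2e^{1-2\rho}\;,
\eeq
because $\psi(s)/s^2$ is decreasing. So (H2) holds uniformly in $d\ge2$. By Eq.~(\ref{rate}),
\beq\label{thetaJ}
2\eps\,\theta(d)=J^\eps_M/\sigma_\eps\;,\qquad\sigma_\eps=\int r_\eps(x,0)\,dx\;.
\eeq

Now compare this correlator with that of the binomial polynomial for $m=1$:
\beq
r_\eps^{\rm diff}=\exp[-\eps^{-2}\log\cosh\eps(x-y)]\;,\qquad r_\eps^{\rm bin}=\exp[\eps^{-2}\log\cos\eps(x-y)]\;.
\eeq
They are exchanged by $\eps\to i\eps$. Both therefore satisfy (H3), with $p_j^{\rm diff}=i^jp_j^{\rm bin}$. By homogeneity, $I_{2k}(p^{\rm diff})=(-1)^kI_{2k}(p^{\rm bin})$. In both cases (H3) and the exponential decay of $r_\eps$ also give
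\beq
\int r_\eps(x,0)\,dx\simeq\sum_j\eps^j\int_\RR e^{-x^2/2}p_j(x,0)\,dx\;,
\eeq
so the denominators in Eqs.~(\ref{binomfinal}) and (\ref{thetaJ}) are related in the same way. Hence $2\eps\,\theta(d)\simeq\sum_kc_{1,k}(-\eps^2)^k$. As $\eps^2=2/d$, this is Eq.~(\ref{main2}).

\subsection{Real projective manifolds}

We prove Theorem~\ref{T3}. Put $\eps=(\pi n)^{-1/2}$. The fixed set $M$ is totally geodesic. We give it the rescaled ambient distance, which agrees with the intrinsic one at short range. For even $n$, the bundle ${\cal L}^n$ is trivialized along $M$ by the parallel frame $v^{\otimes n}$, where $v$ is either of the two real unit vectors. A real orthonormal basis of sections is also a complex one, so the correlator of $s_n$ is the Bergman kernel ${\cal K}_n$. We use two published facts about it.
\begin{itemize}
\item Its covariant derivatives of order $l\geq0$ are bounded by $C_l\,n^{m+l/2}e^{-c\dist}$, where $\dist$ is the rescaled distance \cite[Theorem 1]{MM2}.
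\item In rescaled normal coordinates and a radially parallel frame, $n^{-m}{\cal K}_n$ has a complete near diagonal expansion in powers of $\eps$ \cite[Theorem 4.2.1]{MM1}. The $j$th term is the Bargmann--Fock kernel times a polynomial with the parity of $j$, equal to $1$ for $j=0$. The remainder is uniform in the base point, and is bounded by the next power of $\eps$ times a polynomial in the coordinates. At real points the Bargmann--Fock kernel is $e^{-|x-y|^2/2}$, so this is (H3).
\end{itemize}
Choose a sign on each component of $M$, and let $X$ be $n^{-m/2}s_n$ multiplied by these signs. Take $g_x=\pm n^{-m/2}{\cal K}_n(\cdot,x)$ on $\Omega=\cal X$, and let $\zeta$ be a nearest point map. The two facts give (H1)--(H3), except possibly $r\ge0$. We also lack a measure $\nu$. Two small modifications supply both.

{\bf Positivity.} Use (H3) at distances below $|\log\eps|^2$, and exponential decay beyond. This gives $r\ge-\delta$, with $\delta$ smaller than every power of $\eps$. Combining with $|r|\le Ce^{-c\dist}$, we get $r\ge-C\delta^{1/2}e^{-c\dist/2}$. Let $Z(x)=\int_{M_\eps}e^{-c\dist(x,z)/2}\,W'(dz)$, with an independent white noise $W'$. Its correlator is at least a constant times $e^{-c\dist/2}$. So $X'=X+C'\delta^{1/4}Z$ has a nonnegative correlator $r'$ if $C'$ is large, and it still satisfies (H3).

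{\bf Normalization.} Let $h(y)=(2\pi)^{-m/2}\int r'(x,y)\,dx$. By the derivative bounds, $h$ is uniformly Lipschitz. Integrating Eq.~(\ref{H3}) against the Taylor expansion of the volume element gives $h(y)\simeq1+\sum_{j\ge1}\eps^jh_j(y)$, in the sense of (H3), with polynomials $h_j$ of the parity of $j$. Thus $\tilde X=X'/h$ is admissible for small $\eps$, satisfies (H3), and admits the measure $\nu=(2\pi)^{-m/2}h(x)\,dx$.

By Propositions \ref{P1} and \ref{P3}, $-\eps^m\log\PP(\tilde X>0)$ has an expansion in powers of $\eps^2$ starting with $\Theta_m\Vol(M)$. Its coefficients do not depend on the chosen signs. For every $K$ and small $\eps$, one has $\sup|\tilde X-X/h|\le\eps^K$ outside an event of probability $\exp(-\eps^{-K})$. Proposition \ref{P1}(i), with $R=C/\eps$, then shows that $\log\PP(X>0)$ and $\log\PP(\tilde X>0)$ differ by less than every power of $\eps$. Summing over the $2^b$ choices of signs proves Theorem~\ref{T3}.

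\subsection{Diffusion on a closed manifold}

We prove Theorem~\ref{T4}. Let ${\cal G}_t$ be the heat kernel, and take $\eps^2=4t$ and $X=(8\pi t)^{m/4}\phi(\cdot,t)$. Then $g_x=(8\pi t)^{m/4}{\cal G}_t(x,\cdot)$, $\zeta(z)=z$, and $r=(8\pi t)^{m/2}{\cal G}_{2t}>0$. For $t\le1$, both ${\cal G}_t$ and $\sqrt t\,|\nabla{\cal G}_t|$ are at most $Ct^{-m/2}e^{-\dist^2/Ct}$, in the original distance \cite{CLY}. This gives the Lipschitz bound in (H1), and (H2).

The Minakshisundaram--Pleijel expansion \cite[Chapter 2]{BGV} reads, in normal coordinates,
\beq
r_\eps(x,y)=\exp\left[-\frac{\dist^2(\eps x,\eps y)}{2\eps^2}\right]\sum_{i<K}\left(\frac{\eps^2}2\right)^i\Phi_i(\eps x,\eps y)+O(\eps^{2K})\;.
\eeq
The functions $\dist^2$ and $\Phi_i$ are smooth near the diagonal, and $\Phi_0=1$ on it. Taylor's formula gives (H3) and, for small $t$, the rest of (H1). One has $p_1=0$, and $p_2$ is a universal linear function of the curvature tensor at $o$. So $I_{2,R}$ is a linear function of that tensor, invariant under the orthogonal group. It is therefore a universal multiple of $\Scal(o)$, and so is its limit $I_2$. If $M$ is flat, then $p_j=0$ and hence $I_j=0$ for all $j\ge1$.

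Since $\int{\cal G}_{2t}=1$, we may take $\nu=(2\pi)^{-m/2}dx$ on $M_\eps$. Eqs.~(\ref{work}) and (\ref{expJ}) then give Theorem~\ref{T4}.

\subsection{A numerical illustration}

This paragraph is only a consistency check, since it uses asymptotic series at small values of $n$ and $d$. Two exact values are available: $\theta(2)=3/16$, and $q_0(2)=1-1/\sqrt2$ for $m=1$. The second holds because the mean number of real roots is $\sqrt2$. Keeping two terms in Eqs.~(\ref{main1}) and (\ref{main2}), they give $c_{1,0}\approx0.413$ and $c_{1,1}\approx0.038$. One then obtains $\theta_\infty\approx0.413$, $\theta(1)\approx0.119$ and $\theta(3)\approx0.237$. The simulation values reported in Ref.~\cite{SM} are $0.417(3)$, $0.12050(5)$ and $0.238(4)$.

\section{Conclusions and perspectives}

For admissible Gaussian fields in any dimension, the logarithm of the gap probability is the integral of a local density. For Gaussian binomial polynomials of even degree in a fixed number of variables, this determines the form of $q_0(n)$ to all orders. In one variable it identifies the resulting series with that of $\theta(d)$ at $d=-2n$.

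The coefficients are obtained as limits built from finite dimensional Gaussian integrals. We have not evaluated them in closed form, and the exact value of $\theta_\infty$ remains unknown. We do not claim that the series converge. It would be valuable to know whether Eq.~(\ref{main2}) is Borel summable to $\theta(d)$, since binomial polynomials would then determine the exponent at finite $d$. Our proof uses the convexity of the event $\{X\ge\ell\}$ and the Gaussian law. It does not cover non-Gaussian coefficients, or the probability of exactly $k$ real roots considered in Ref.~\cite{SM}.

\appendix

\section{Forces and contacts at the wall}

Take a maximal $s_0$-separated set $\{x_i\}$, with $s_0=1/(12C_0)$. Partition $M$ into Borel {\it cells} $Q_i$, with $x_i\in Q_i\subset B(x_i,s_0)$. A ball of radius $R\ge1$ meets at most $CR^m$ cells. By (H1), $r\ge1/4$ within a cell. By (H2), $r(x,y)\le Ce^{-c\dist(x,y)}$. The inequalities of Dudley and Borell \cite{AT}, applied cell by cell, give
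\beq\label{tail}
\PP\Big(\sup_{B(o,2R)}|X|>s\Big)\le CR^me^{-cs^2}\;.
\eeq

Until the last paragraph of Appendix B, the set $A$ is finite and $\ell\le1$. We write $X(y)=(g_y,\xi)$, where $\xi$ is a standard Gaussian vector in a finite dimensional space $H\subset L^2(\Omega)$ containing all the $g_y$ in use. Let $\mu_A$ be its law conditioned on the convex set ${\cal C}=\{X\ge\ell\text{ on }A\}$, and let $\EE_A$ be the corresponding mean. By Pr\'ekopa's theorem \cite{Pre}, the function
\beq\label{CM}
v\mapsto\log\frac{\PP(\xi+v\in{\cal C})}{\PP(\xi\in{\cal C})}=\log\EE_Ae^{(v,\xi)}-\frac{\|v\|^2}2
\eeq
is concave. It lies below its tangent at $0$, so
\beq\label{subg}
\EE_A\exp(v,\xi-\EE_A\xi)\le e^{\|v\|^2/2}\;.
\eeq

\subsection{The mean force}

\begin{lemma}\label{L1}
There are numbers $\lambda_y\ge0$, for $y\in A$, such that $u_A(x;\ell)=\sum_yr(x,y)\lambda_y$ and $\sum_{y\in A\cap Q}\lambda_y\le C$ for each cell $Q$. Moreover $-\sum_y\lambda_y$ is a supergradient at $\ell$ of the concave function $\log P_A$.
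\end{lemma}

{\it Proof.} For $h\in\RR^A$, let $F(h)=\log\PP(X(y)+h_y\ge\ell\text{ for all }y\in A)$. This function is finite, since a shift of $\xi$ by $\sum_yg_y$ raises every $X(y)$. It is nondecreasing, and it is concave by Pr\'ekopa's theorem. Let $\lambda$ be a supergradient at $0$. Then $\lambda\ge0$, and constant vectors $h$ give the last assertion. By Eq.~(\ref{CM}), $s\mapsto F(s\,r(x,\cdot))$ is differentiable at $0$ with derivative $u_A(x;\ell)$. This gives the formula for $u_A$.

Put $\lambda(Q)=\sum_{y\in A\cap Q}\lambda_y$. Concavity gives
\beq\label{force}
\lambda(Q)\le F(0)-F(-1_Q)=-\log\mu_A(X\ge\ell+1\text{ on }A\cap Q)\;.
\eeq
On the other hand, $u_A\ge\lambda(Q)/4$ on $Q$. By Eq.~(\ref{subg}) and Dudley's bound for sub-Gaussian processes, $\EE_A\max_{A\cap Q}|X-u_A|\le C_1$. Suppose that $\lambda(Q)>8(C_1+1)$. Markov's inequality then shows that the probability in Eq.~(\ref{force}) is at least $1/2$. So $\lambda(Q)\le\log2$, a contradiction. $\square$

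It follows that $0\le u_A\le C$. Suppose now that $A\subset B(o,2R)$, with $R$ large, and that $\ell\le-R$. By Eq.~(\ref{tail}), $1-P_A(\ell)\le e^{-c\ell^2}\le1/2$. Since $X$ is centered, the Cauchy--Schwarz inequality gives
\beq\label{deep}
u_A(x;\ell)\le Ce^{-c\ell^2}\qquad(\ell\le-R)\;.
\eeq

Proposition \ref{P1} follows for finite $A$. Indeed $\sum_y\lambda_y\le CR^m$ is the Lipschitz bound, and starting from the level $-R$ it gives the lower bound on $P_A(1)$. Also $\sum_y\lambda_y=\int u_A\,d\nu$, and integration over $\ell\le0$ gives Eq.~(\ref{work}).

\subsection{Near contacts are sparse}

Call a cell $Q$ {\it low} if $X(y)\le\ell+\eta$ for some $y\in A\cap Q$.

\begin{lemma}\label{L2}
There is $c_*>0$, depending only on $m$ and $C_0$, such that any $k$ distinct cells are all low with $\mu_A$-probability at most $(C\eta)^{c_*k}$.
\end{lemma}

{\it Proof.} We may assume $C\eta\le1$. Among the $k$ cells, choose a family $S$ of at least $ck$ cells so far apart that
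\beq
\sum_{j\in S,\,j\ne i}r(x_j,y)\le\frac18\qquad\text{for all }i\in S,\ y\in Q_i\;.
\eeq
Let $E\subset\cal C$ be the event that all cells of $S$ are low. For $s\in[0,1]^S$, put $v_s=\sum_js_jg_{x_j}$. As $r\ge0$, one has $E+v_s\subset\cal C$.

Suppose that $\xi$ belongs to both $E+v_s$ and $E+v_{s'}$. Choose $i$ maximizing $|s_i-s_i'|$, and say $s_i\ge s_i'$. On $Q_i$, the field of $\xi-v_{s'}$ exceeds that of $\xi-v_s$ by at least $(s_i-s'_i)/8$. Both fields have their minimum over $A\cap Q_i$ in $[\ell,\ell+\eta]$. Hence $\max_j|s_j-s_j'|\le8\eta$.

By Fubini's theorem, $\int\mu_A(E+v_s)\,ds\le(8\eta)^{|S|}$. Fix $v=v_s$ with $\mu_A(E+v)\le(8\eta)^{|S|}$. A change of variables gives $\mu_A(E+v)=\EE_A[1_E\,e^{-(v,\xi)-\|v\|^2/2}]$. By the Cauchy--Schwarz inequality,
\beq
\mu_A(E)^2\le\mu_A(E+v)\;\EE_Ae^{(v,\xi)+\|v\|^2/2}\le(C\eta)^{|S|}\;.
\eeq
The last step uses Eq.~(\ref{subg}), $u_A\le C$ and $\|v\|^2\le C|S|$. $\square$

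If $o\in A$, the case $k=1$ with a small fixed $\eta$ gives $u_A(o;\ell)\ge\ell+\eta/2$. As $u_A\ge0$, we get $J_A(o)\ge\eta^2/8$.

\section{Proof of the locality estimate}

Assume first that $A\subset B(o,2R)$ with $R$ large, and let $A'=A\cap B(o,R)$. Fix an integer $q$ with $c_*q\ge2m+1$, and set
\beq
\gamma=\frac1{2q+5}\;,\qquad\rho=\lfloor R^\gamma\rfloor\;,\qquad\eta=\rho^{-q}\;,\qquad\delta=\frac{\eta^2}\rho\;,\qquad N=\frac\rho\delta=\rho^{2q+2}\;.
\eeq
We will prove that, uniformly in $\ell\le1$,
\beq\label{ulocal}
|u_A(o;\ell)-u_{A'}(o;\ell)|\le Ce^{-c\rho}\;.
\eeq

\subsection{Coupled Langevin dynamics}

Let $H$ be spanned by $g_o$ and the $g_y$, $y\in A$, and let ${\cal B}_t$ be a two sided Brownian motion in $H$. Replace the wall by a soft one of stiffness $\beta$:
\beq\label{langevin}
d\xi_t=\Big[-\xi_t+\sum_{y\in A}f_t(y)\,g_y\Big]dt+\sqrt2\,d{\cal B}_t\;,\qquad f_t(y)=\beta\,(\ell-X_t(y))_+\;,\quad X_t(y)=(g_y,\xi_t)\;.
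\eeq
The drift is Lipschitz, and is minus the gradient of a uniformly convex potential. So there is a unique stationary solution driven by $\cal B$. Its law at a fixed time has density proportional to $\exp[-\|\xi\|^2/2-\frac\beta2\sum_y(\ell-X(y))_+^2]$. As $\beta\to\infty$, this law converges to $\mu_A$ in total variation and with all moments.

Define $\xi',X',f'$ in the same way from $A'$, with the {\it same} Brownian motion, and put $f'=0$ outside $A'$. Below, $\beta$ is taken large enough, depending on $A$, $\ell$ and $R$. The difference $w_t=\xi_t-\xi'_t$ is
\beq\label{diff}
w_t=\int_{-\infty}^te^{-(t-s)}\sum_y[f_s(y)-f'_s(y)]\,g_y\,ds\;.
\eeq
Consequently
\beq
\|w_t\|\le\sqrt2\,\Lambda\quad(0\le t\le\rho)\;,\qquad\text{where}\quad\Lambda=\int_{-\infty}^\rho e^{\min(s,0)}\sum_y[f_s(y)+f'_s(y)]\,ds\;.
\eeq
By stationarity, $\sum_yr(x,y)\,\EE f_t(y)=\EE X_t(x)\le C$ for $x\in A$. The mean force on each cell is therefore bounded, and the same holds for $f'$. Hence $\EE\Lambda\le C\rho R^m$.

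\subsection{A good event}

Divide $[0,\rho]$ into $N$ steps of length $\delta$. Call a cell {\it active} in step $j$ if at time $j\delta$ it is low for $(X,A)$ or for $(X',A')$. Consider three conditions.
\begin{itemize}
\item[(a)] $\Lambda\le e^{\rho/(4C_0)}$.
\item[(b)] For every step $j$, every time $t$ in that step and every $y\in A$, one has $\big|\sqrt2\int_{j\delta}^te^{-(t-s)}(g_y,d{\cal B}_s)\big|\le\eta/2$.
\item[(c)] In no step is there a chain of $2\rho$ distinct active cells with consecutive centres at distance at most $4\rho$.
\end{itemize}
Condition (a) fails with probability at most $Ce^{-c\rho}$, by Markov's inequality.

For (b), apply L\'evy's maximal inequality to $\sqrt2\int_{j\delta}^te^{s-j\delta}(g_y,d{\cal B}_s)$, in the maximum norm over $y$. At the end of the step this field has the law of $(e^{2\delta}-1)^{1/2}X$. By Eq.~(\ref{tail}), the failure probability is at most $CNR^me^{-c\eta^2/\delta}\le Ce^{-c\rho}$.

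For (c), there are at most $CR^m(C\rho^m)^{2\rho}$ possible chains. In an active chain, at least $\rho$ cells are low for the same one of the two fields. By Lemma~\ref{L2}, the failure probability is at most
\beq
CNR^m\,(C\rho^m)^{2\rho}\,4^\rho\,(C\rho^{-q})^{c_*\rho}\le Ce^{-c\rho}\;.
\eeq

From now on assume (a), (b) and (c). {\it During a step, forces act only in the active cells.} Indeed, all forces push the field upwards, because $f\ge0$ and $r\ge0$. So if $y\in A$ lies in an inactive cell, then throughout the step
\beq
X_t(y)\ge e^{-(t-j\delta)}(\ell+\eta)-\eta/2\ge\ell+\eta/2-2\delta>\ell\;.
\eeq
The same argument applies to $X'$ on $A'$.

\subsection{The energy estimate}

Put $R_j=R-8\rho^2j$. Since $R\ge\rho^{2q+5}$, one has $R_N\ge\rho$. In step $j$, draw the balls of radius $2\rho$ around the centres of the active cells. Group them into clusters, two balls being linked when they intersect. By (c), each cluster has diameter at most $8\rho^2$. Let $U_j$ be the union of $B(o,R_{j+1})$ and of all the clusters which meet it. Then
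\beq\label{nest}
B(o,R_{j+1})\subset U_j\subset B(o,R_j)\;.
\eeq
For each $y$ in an active cell, the ball $B(y,\rho)$ is either contained in $U_j$ or disjoint from it. Let $\Pi_j$ be multiplication by $1_{\{\zeta\in U_j\}}$ in $L^2(\Omega)$. For such $y$, condition (H2) gives
\beq
\|\Pi_jg_y-1_{U_j}(y)\,g_y\|\le C_0\,e^{-\rho/C_0}\;.
\eeq

If $y\in A\cap U_j$, then $y\in A'$, so both fields feel the wall at $y$. The force is a nonincreasing function of the height, and therefore $[f_t(y)-f_t'(y)]\,(g_y,w_t)\le0$. Differentiating Eq.~(\ref{diff}), we obtain during step $j$
\begin{align}
\frac d{dt}\|\Pi_jw_t\|^2&=-2\|\Pi_jw_t\|^2+2\sum_y[f_t(y)-f'_t(y)]\,(\Pi_jg_y,w_t)\nonumber\\
&\le-2\|\Pi_jw_t\|^2+Ce^{-\rho/C_0}\,\Lambda\sum_y[f_t(y)+f_t'(y)]\;.
\end{align}
Let ${\cal E}_j=\|1_{\{\zeta\in B(o,R_j)\}}\,w_{j\delta}\|^2$. By Eq.~(\ref{nest}),
\beq
{\cal E}_{j+1}\le e^{-2\delta}{\cal E}_j+Ce^{-\rho/C_0}\Lambda\int_{j\delta}^{(j+1)\delta}\sum_y[f_t(y)+f_t'(y)]\,dt\;.
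\eeq
Iterating and using (a), we get ${\cal E}_N\le C\Lambda^2(e^{-2\rho}+e^{-\rho/C_0})\le Ce^{-\rho/(2C_0)}$. One more use of (H2) gives
\beq
|X_\rho(o)-X'_\rho(o)|\le\sqrt{2{\cal E}_N}+C\Lambda e^{-\rho/C_0}\le Ce^{-c\rho}\;.
\eeq
The good event fails with probability at most $Ce^{-c\rho}$. The second moments of $X_\rho(o)$ and $X'_\rho(o)$ are bounded, by Lemma~\ref{L1} and Eq.~(\ref{subg}). Taking means and letting $\beta\to\infty$ proves Eq.~(\ref{ulocal}).

\subsection{End of the proof of Propositions \ref{P1} and \ref{P2}}

Integrate Eq.~(\ref{ulocal}) over $-R\le\ell\le0$, and use Eq.~(\ref{deep}) for $\ell<-R$. This gives Eq.~(\ref{local}) for finite $A\subset B(o,2R)$, when $R$ exceeds a constant $R_*$. For a general finite $A$, apply it to the sets $A\cap B(o,2^iR)$ and sum over $i$. Lemma~\ref{L1} and Eq.~(\ref{deep}) bound $J_{A\cap B(o,R_*)}(o)$. Hence $J_A(o)\le C$, which also covers $R<R_*$.

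For compact $A$, take increasing finite subsets with dense union. The events $\{X\ge\ell\}$ on these subsets decrease to the event on $A$, and their probabilities are bounded below. So $P$ and $u$ converge, and $J$ converges by Eq.~(\ref{deep}). All the uniform estimates pass to the limit. So does Eq.~(\ref{work}), by dominated convergence, because Eq.~(\ref{local}) bounds its integrand by $C\exp[-c\dist(x,A)^\gamma]$. $\square$

\section{Expansion of the local density}

We prove Proposition~\ref{P3}. Fix $k$, and let $K=(m+2)(k+2)+1$. Constants may now depend on $k$ and on the data in (H3), but not on $o$. We take $R$ large and $\eps$ in the range
\beq\label{range}
\tfrac14R^{\gamma/2}\le|\log\eps|\le R^{\gamma/2}\;.
\eeq
Powers of $R$ are then powers of $|\log\eps|$, while $e^{-cR^\gamma}$ is smaller than every power of $\eps$. We identify $B(o,R)$ with the Euclidean ball $B_R$. By Proposition~\ref{P2} and Eq.~(\ref{deep}),
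\beq\label{cut}
J_M^\eps(o)=\int_{-R}^0u_{B_R}(o;\ell)\,d\ell+O(\eps^{k+1})\;.
\eeq

\subsection{A finite dimensional model}

For a multi-index $\alpha$, let $e_\alpha(x)=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$, so that $\sum_\alpha e_\alpha(x)e_\alpha(y)=e^{-|x-y|^2/2}$. Put $D=\lceil R^3\rceil$. On $B_R$, the sum $\sum_{|\alpha|>D}e_\alpha(x)^2$ is a Poisson tail, and is at most $e^{-R^3}$. Multiplication by $x_i$ sends $e_\alpha$ to $\sqrt{\alpha_i+1}$ times the next function in direction $i$. For $1\le j\le K$ we can therefore write
\beq
p_j(x,y)\sum_{|\alpha|\le D}e_\alpha(x)e_\alpha(y)=\sum_{|\alpha|,|\alpha'|\le2D}S^{(j)}_{\alpha\alpha'}\,e_\alpha(x)e_{\alpha'}(y)\;.
\eeq
The matrix $S^{(j)}$ is symmetric, linear in $p_j$, and of norm $R^{O(1)}$. Define
\beq
S_\eps=1+\sum_{j=1}^K\eps^jS^{(j)}\;,\qquad Y(x)=\sum_{|\alpha|\le2D}a_\alpha e_\alpha(x)\;,
\eeq
where $a$ is a centered Gaussian vector with covariance $S_\eps$. By (H3), the correlators of $Y$ and $X_\eps$ differ by $O(\eps^K)$ on $B_R$. Both fields have increments of standard deviation at most $C|x-y|$.

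Take a $\tau$-net of $B_R$, with $\tau=\eps^{k+2}$ and at most $(CR/\tau)^m$ points. On this net the two covariance matrices satisfy $\|\Sigma-\Sigma'\|\le C(R/\tau)^m\eps^K\le\tau^2$. Hence $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}\le\tau$ \cite[Theorem X.1.1]{Bha}. Generate both fields on the net from one standard Gaussian vector, and extend each by its conditional law. Gaussian tail bounds, on the net and for the oscillations in balls of radius $\tau$, give
\beq
\PP\Big(\sup_{B_R}|X_\eps-Y|>\eps^{k+1}\Big)\le e^{-1/\eps}\;.
\eeq

Let $E=\{X_\eps\ge\ell\text{ on }B_R\}$ and $E'=\{Y\ge\ell\text{ on }B_R\}$, with $\ell\le0$. By Proposition~\ref{P1}(i), $\PP(E)\ge e^{-CR^{m+1}}$, and
\beq\label{sym}
\PP(E\triangle E')\le P_{B_R}(\ell-\eps^{k+1})-P_{B_R}(\ell+\eps^{k+1})+e^{-1/\eps}\le CR^m\eps^{k+1}\,\PP(E)\;.
\eeq
Values $|X_\eps(0)|>R^{m+1}$ contribute at most $Ce^{-cR^{2m+2}}$ to any unconditioned mean, which is less than $\eps^{k+1}\PP(E)$. It follows that
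\beq\label{compare}
u_{B_R}(o;\ell)=\EE[Y(0)\,|\,E']+O(R^{2m+1}\eps^{k+1})\;.
\eeq

\subsection{Taylor expansion at fixed radius}

As a set of vectors $a$, the event $E'$ does not depend on $\eps$. Let $\langle\cdot\rangle_\ell$ denote the mean for a {\it standard} Gaussian vector $a$ conditioned on this set. Since $Y(0)=a_0$,
\beq\label{ratio}
\EE[Y(0)\,|\,E']=\frac{\big\langle a_0\exp[-\frac12a\cdot(S_\eps^{-1}-1)a]\big\rangle_\ell}{\big\langle\exp[-\frac12a\cdot(S_\eps^{-1}-1)a]\big\rangle_\ell}\;.
\eeq
Eq.~(\ref{sym}), applied to the flat field, shows that the conditioning set has standard Gaussian measure at least $\frac12e^{-CR^{m+1}}$. The dimension of $a$ is $R^{O(1)}$, so $\langle e^{|a|^2/4}\rangle_\ell\le\exp(R^{O(1)})$. By Jensen's inequality, $\langle\exp(|a|^2/R^{b_1})\rangle_\ell\le2$ for some constant $b_1$.

Now let $\eps$ be complex in the right hand side of Eq.~(\ref{ratio}). For $|\eps|\le R^{-b_2}$, with $b_2$ large, one has $\|S_\eps^{-1}-1\|\le R^{-b_1}/4$. The denominator is then within $2^{1/8}-1$ of $1$, and the numerator is at most $R^{O(1)}$. The ratio is thus holomorphic in this disc and bounded by $R^{O(1)}$. By Cauchy's estimates, it equals its Taylor polynomial of degree $k$ up to $R^{O(1)}|\eps|^{k+1}$, uniformly in $\ell$.

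Define $I_{j,R}(p)$ as the integral over $-R\le\ell\le0$ of the $j$th Taylor coefficient. It is a polynomial in $S^{(1)},\dots,S^{(j)}$, homogeneous of weight $j$, and it does not depend on the choice of $k\ge j$. It is orthogonally invariant, because $B_R$ and the truncated sums $\sum e_\alpha(x)e_\alpha(y)$ are. Eqs.~(\ref{cut}) and (\ref{compare}) give, in the range (\ref{range}),
\beq\label{fixedR}
J_M^\eps(o)=\sum_{j=0}^k\eps^jI_{j,R}(p)+O(\eps^{k+1/2})\;.
\eeq

\subsection{The limit of large radius}

Let $\eps_R=\exp(-R^{\gamma/2})$ and $R\le R'\le2R$. For $0\le i\le k$, choose an allowed value of $\eps$ in $[4^i\eps_R,\,2\cdot4^i\eps_R]$. At each of these $k+1$ values, Eq.~(\ref{fixedR}) holds for both $R$ and $R'$, with the same left hand side. We subtract the two equations and solve the resulting Vandermonde system. Its nodes, in units of $\eps_R$, are bounded and separated. Hence
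\beq
|I_{j,R}-I_{j,R'}|\le C\eps_R^{\,k+1/2-j}\qquad(0\le j\le k)\;.
\eeq
Summing over successive doublings of $R$ shows that $I_{j,R}$ has a limit $I_j$, and that $|I_{j,R}-I_j|$ obeys the same bound. For a given $\eps$, choose $R$ with $\eps_R=\eps$. Eq.~(\ref{fixedR}) becomes $J_M^\eps(o)=\sum_{j\le k}\eps^jI_j(p)+O(\eps^{k+1/2})$. As $k$ is arbitrary, Proposition~\ref{P3} follows. $\square$

\end{document}
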